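# Support Size of Augmented $l_1$ Minimizers with Weibull Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** - The augmented $l_1$ model recovers $k$-sparse signals stably from $m=O(k\ln(n/k))$ Weibull measurements. This paper asks whether the recovered vector is itself sparse. Let the Weibull exponent be $1\le r<2$ and let $n/k\to\infty$. Suppose that the signal entries are bounded by a fixed multiple $a\le1$ of the augmentation parameter, and that the noise is bounded by a fixed fraction $\theta\in(0,1)$ of the Euclidean tolerance. We show that the worst-case support size has a sharp threshold at an explicit multiple of $k\ln^{2/r}(n/k)$. It is $O(k)$ above the threshold, and at least of order $m$ between $k\ln(n/k)$ and the threshold. The same holds for basis pursuit denoising. For the augmented model with $k\to\infty$ and the optimal number of measurements, supports of order $m$ occur even for exact data.

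**Index Terms** - Compressed sensing, augmented $l_1$ model, Weibull random variable, support size, sharp threshold

## 1. Introduction

Let $x^0\in\mathbb R^n$ be $k$-sparse and let $y=Ax^0+\zeta$, where $A\in\mathbb R^{m\times n}$ and $m<n$. The augmented $l_1$ model, which comes from the linearized Bregman iteration, estimates $x^0$ by the solution $x^*$ of
$$\min_x\ J(x):=\|x\|_1+\frac1{2\alpha}\|x\|_2^2\quad\text{subject to}\quad\|y-Ax\|_2\le\varepsilon. \tag{1.1}$$
The case $\alpha=\infty$ is basis pursuit denoising. Lai and Yin [9] bounded the error of (1.1) under the restricted isometry property (RIP).

For Weibull matrices with exponent $r<2$, the RIP is available at $m$ of order $k\ln^{2/r}(n/k)$ [1]. Foucart [5] showed that $O(k\ln(n/k))$ rows already give the robust null space property. Li and Zhang [11] used this to bound the error of (1.1) when $\alpha\ge8\|x^0\|_\infty$. Thus the RIP is not needed for accuracy.

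It is natural to ask whether it is needed for sparsity: how many nonzero entries can $x^*$ have? Known $O(k)$ bounds use an upper isometry estimate. Belloni and Chernozhukov [2] bound the support of the LASSO through the largest sparse eigenvalues. Foucart, Tadmor and Zhong [7] prove an $O(k)$ bound under the RIP. Foucart [6] extends it to residuals measured in $l_p$, under an RIP from $l_2$ to $l_p$. None of these bounds gives $O(k)$ for the Euclidean residual and a Weibull matrix with the optimal number of rows. For finite $\alpha$ the support need not even be bounded by $m$ [12].

We call $W$ a *standard Weibull matrix* if its entries are independent and symmetric with
$$\Pr(|W_{ij}|\ge t)=e^{-t^r},\qquad 1\le r<2 .$$
Put $\sigma^2=\Gamma(1+2/r)$ and $A=W/(\sigma\sqrt m)$. Fix $0\le\theta<1$. If $\alpha<\infty$, fix $0<a\le1$ and require $\|x^0\|_\infty\le a\alpha$; the hypothesis of [11] is $a=1/8$. If $\alpha=\infty$, put $a=0$ and impose no bound on the entries.

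Let $N$ be the largest support size of a solution of (1.1), taken over all such $k$-sparse $x^0$, all $\varepsilon>0$ and all $\|\zeta\|_2\le\theta\varepsilon$. Define
$$L=\ln\frac nk,\qquad m_*=\frac{(1+a)^2}{4\,\Gamma(1+2/r)}\cdot\frac{1+\theta}{1-\theta}\cdot kL^{2/r}. \tag{1.2}$$
Throughout, $r,a,\theta,\delta$ are fixed, while $k\ge1$ and $m<n$ vary with $n$ so that $L\to\infty$. We write w.h.p. for "with probability tending to one". Constants $c,C>0$ depend only on the fixed parameters. Our results are the following.

**Theorem 1.1.** Let $0<\alpha\le\infty$ and $0<\delta<1$.

(i) If $m\ge(1+\delta)m_*$, then w.h.p. $N\le Ck$.

(ii) If $\theta>0$ and $kL\le m\le(1-\delta)m_*$, then w.h.p. $N\ge cm$.

**Theorem 1.2.** There is a constant $C_0$ such that, if $M=m/(kL)$ satisfies $C_0\le M\le L^2$, then w.h.p.
$$N\le Cm\,\frac{\ln L}{\ln(M\ln L)}.$$

**Theorem 1.3.** Let $\alpha<\infty$, $k\to\infty$ and $kL\le m=o(kL^{2/r})$. Then w.h.p. there are $\varepsilon>0$ and a $k$-sparse $x^0$, with all nonzero entries equal to $a\alpha$, such that the solution of (1.1) for the exact data $y=Ax^0$ has at least $ckL$ nonzero entries.

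**Remark 1.4.** Let $\theta>0$. By Theorems 1.1 and 1.2, $N$ has order exactly $m$ when $kL^{1+\kappa}\le m\le(1-\delta)m_*$, for any fixed $\kappa>0$. So additional measurements first enlarge the worst-case support, which then drops to $O(k)$ at $m_*$. For Laplace matrices with $a=1/8$ and $\theta=1/2$, this happens at $m_*=\frac{243}{512}k\ln^2(n/k)$.

Two points remain open. At $m\asymp kL$ our upper and lower bounds differ by a factor $\ln L/\ln\ln L$. For $\theta=0$ we do not prove that the constant in (1.2) is sharp.

## 2. Dual Vectors and Weibull Tails

The support of $x^*$ is read off from a dual vector $p$. Above $m_*$, no bounded set of coordinates of $p$ is large enough to activate many columns. Below $m_*$, a single coordinate can be.

Rescaling $y$ and $\varepsilon$, we replace $A$ by $W$. We denote its columns by $W_j$ and a vector of independent standard Weibull variables by $\omega$. Put $\lambda=1+a$ and $1/r+1/r'=1$. Inequalities are asserted for large $n$.

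Let $\operatorname{sh}(t)=\operatorname{sign}(t)(|t|-1)_+$, applied entrywise. If $W^Tp\in\partial J(x)$, then $|\langle W_j,p\rangle|\ge1$ on the support of $x$. For $\alpha<\infty$, this inclusion is equivalent to $x=\alpha\operatorname{sh}(W^Tp)$.

**Lemma 2.1 [10,1].** For every bounded set $U$ and $t\ge1$, with probability at least $1-e^{-t}$,
$$\sup_{u\in U}|\langle\omega,u\rangle|\le C\Big(\mathbb E\sup_{u\in U}|\langle\omega,u\rangle|+\sqrt t\sup_{u\in U}\|u\|_2+t^{1/r}\sup_{u\in U}\|u\|_{r'}\Big).$$

This is Latała's comparison of weak and strong moments for log-concave tails [10], combined with the scalar estimate [1, Lemma 3.6] and Markov's inequality. We will also use the following interpolation inequality. If $I$ indexes the $d$ largest entries of $p$ in modulus, then
$$\|p_{I^c}\|_{r'}\le d^{1/2-1/r}\|p\|_2. \tag{2.1}$$

**Lemma 2.2.** Fix an integer $s$ with $ek\le s\le n$, and fix $\rho_1,\rho_2>0$. W.h.p., for every $q$ with $\|q\|_2\le\rho_1$ and $\|q\|_{r'}\le\rho_2$, fewer than $s$ indices $j$ satisfy
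$$|\langle W_j,q\rangle|>C\big((\sqrt{m/s}+\sqrt L)\rho_1+L^{1/r}\rho_2\big).$$

**Proof.** Fix a set $T$ of $s$ columns and signs $\epsilon_j$. Apply Lemma 2.1 with $t=2sL$ to $\sup_q\sum_{j\in T}\epsilon_j\langle W_j,q\rangle$. Its mean is at most $\sigma\sqrt{sm}\,\rho_1$. The coefficient arrays have $l_2$ norm at most $\sqrt s\rho_1$ and $l_{r'}$ norm at most $s^{1/r'}\rho_2$. Take a union bound over the at most $2^se^{sL}$ choices of $T$ and signs. ∎

The next lemma is a standard truncation argument in the spirit of [8,4]. For $H\subset S^{n-1}$, put
$$\operatorname{wd}(H)=\mathbb E\sup_{h\in H}\langle X,h\rangle,\qquad X=m^{-1/2}W^T\mathbf 1 .$$

**Lemma 2.3.** For $0<\eta<1$ there is $c_\eta>0$ with the following property. If $\operatorname{wd}(H)^2\le c_\eta m$, then with probability at least $1-e^{-c_\eta m}$,
$$\|(Wh)_{I^c}\|_2\ge(1-\eta)\sigma\sqrt m\qquad\text{for all }h\in H,\ |I|\le c_\eta m .$$

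**Proof.** Let $f(t)=\min(t^2,R^2)$. By fourth moments, $\mathbb Ef(\langle\omega,h\rangle)\ge\sigma^2-C/R^2$. Symmetrization and contraction give
$$\mathbb E\sup_{h\in H}\sum_i\big(\mathbb Ef((Wh)_i)-f((Wh)_i)\big)\le4R\sqrt m\operatorname{wd}(H).$$
By the bounded difference inequality, the supremum exceeds its mean by $tm$ with probability at most $e^{-2t^2m/R^4}$. Deleting the rows in $I$ costs at most $R^2|I|$. Choose $R$ large, and then $t$ and $c_\eta$ small. ∎

**Proposition 2.4.** Let $0<\eta<1$ and $m\ge C_\eta kL$, and put $\Lambda=\lambda\sqrt k/((1-\eta)\sigma\sqrt m)$. W.h.p., every nonzero solution $x^*$ in the definition of $N$ admits a vector $p$ with $W^Tp\in\partial J(x^*)$ and
$$\|p\|_2\le\frac{\Lambda}{\sqrt{1-\theta^2}},\qquad\|p_I\|_2\le\frac\Lambda2\sqrt{\frac{1+\theta}{1-\theta}}\quad\text{for all }|I|\le c_\eta m .$$

**Proof.** Let $H=\{h\in S^{n-1}:\|h\|_1\le3\sqrt k\}$. Since $m\ge L$, Lemma 2.1 gives $\Pr(|X_j|>t)\le e^{-2L}$ for $t=C\sqrt L$. Hence $\mathbb E(|X_j|-t)_+^2\le Ce^{-L}$ by the Cauchy–Schwarz inequality. From
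$$\langle X,h\rangle\le t\|h\|_1+\|(|X|-t)_+\|_2$$
we get $\operatorname{wd}(H)\le C\sqrt{kL}$. We work on the event of Lemma 2.3.

The point $x^0$ is strictly feasible and $0\notin\partial J(x^*)$. Hence $\|y-Wx^*\|_2=\varepsilon$, and $p=\kappa(y-Wx^*)$ satisfies $W^Tp\in\partial J(x^*)$ for some $\kappa>0$. Put $h=\kappa(x^0-x^*)$ and $v=Wh$. Then $\|p-v\|_2=\kappa\|\zeta\|_2\le\theta\|p\|_2$. So the angle between $p$ and $v$ is at most $\phi=\arcsin\theta$.

Let $S=\operatorname{supp}x^0$. Apply the monotonicity of $\partial J$ with a subgradient at $x^0$ that equals $-\operatorname{sign}(h_j)$ off $S$. This gives
$$0<\langle p,v\rangle\le\lambda\|h_S\|_1-\|h_{S^c}\|_1 .$$
Thus $h/\|h\|_2\in H$, and $\langle p,v\rangle\le\lambda\sqrt k\|h\|_2\le\Lambda\|v_{I^c}\|_2$.

Let $\psi$ be the angle between $v$ and the coordinate subspace $\mathbb R^{I^c}$. The last inequality gives $\|p\|_2\cos\phi\le\Lambda\cos\psi$, which implies the first claim. Put $\psi'=\min(\psi,\pi/2-\phi)$. The angle between $p$ and $\mathbb R^{I^c}$ is at most $\psi'+\phi$, so
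$$\|p_I\|_2\le\Lambda\frac{\cos\psi'\sin(\psi'+\phi)}{\cos\phi}=\Lambda\frac{\sin(2\psi'+\phi)+\sin\phi}{2\cos\phi}\le\frac{\Lambda(1+\theta)}{2\sqrt{1-\theta^2}}.\qquad∎$$

We now describe the distribution of $\langle\omega,p\rangle$ near the level one. Let $p=we_1+q_0$, where $0<w\le2L^{-1/r}$, $q_0\perp e_1$, and
$$\sqrt L\|q_0\|_2+L^{1/r}\|q_0\|_{r'}=o(1). \tag{2.2}$$
Put $\xi=\langle\omega,q_0\rangle$ and $Z=w\omega_1+\xi$. By Lemma 2.1 there is $\epsilon_n\to0$ such that $E=\{|\xi|\le\epsilon_n\}$ has probability at least $1-e^{-4L}$. Since $\xi$ is symmetric,
$$F(t):=\Pr(|Z|>t,\ E)=\mathbb E\big[e^{-((t-\xi)/w)^r}\mathbf 1_E\big],\qquad t\ge1/2. \tag{2.3}$$

**Lemma 2.5.** Suppose that $w=(1+o(1))L^{-1/r}$, and put $s=nF(1)$. Then $nF(1+1/L)\ge e^{-5}s$, and for $i=1,2,4$,
$$n\,\mathbb E\big(L(|Z|-1)_+\big)^i\le Cs+o(k),\qquad n\,\mathbb Ee^{-6L(1-|Z|)_+}\le6s+o(k).$$

**Proof.** On $E$, the derivative of $((t-\xi)/w)^r$ in $t$ is at least $L/3$ for $t\ge1/2$, and at most $5L$ for $1/2\le t\le2$. This gives the first claim, together with
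$$F(1+t/L)\le e^{-t/3}F(1)\quad(t\ge0),\qquad F(1-t/L)\le e^{5t}F(1)\quad(0\le t\le L/2).$$
Integrate these bounds. By the Cauchy–Schwarz inequality, $E^c$ contributes at most $CnL^4e^{-2L}=o(k)$. In the last expectation, the range $|Z|<1/2$ contributes at most $ne^{-3L}=o(k)$. ∎

**Lemma 2.6.** There is $c_0>0$ such that, for $m\ge L$, $\|p\|_2\le c_0/\sqrt L$ and $0<\eta\le1/L$, the variable $Z=\langle\omega,p\rangle$ satisfies
$$\Pr(1-\eta\le|Z|\le1+2\eta)\le C\eta L\Pr(|Z|\ge1+2/L)+2e^{-2L}.$$

**Proof.** Let $I$ index the $d=\lfloor L\rfloor$ largest entries of $p$, and put $\xi=\langle\omega,p_{I^c}\rangle$. If $c_0$ is small, (2.1) and Lemma 2.1 give $\Pr(|\xi|>1/4)\le e^{-2L}$.

The variable $R=\|\omega_I\|_r^r$ has density proportional to $R^{d-1}e^{-R}$. It is independent of $\xi$ and of $\omega_I/\|\omega_I\|_r$, and $\Pr(R>6L)\le2^de^{-3L}\le e^{-2L}$.

Condition on $\omega_I/\|\omega_I\|_r$ and on $\xi$, with $|\xi|\le1/4$. After a change of sign, $Z=bR^{1/r}+\xi$ with $b\ge0$, and only $b>0$ matters. Put $R_0=((1-\eta-\xi)/b)^r$. The event on the left forces $R\in[R_0,(1+13\eta)R_0]$. The event on the right holds when $R\ge(1+13/L)R_0$.

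The case $R_0>6L$ is covered by the tail bound for $R$. Otherwise the density of $R$ varies by a bounded factor on $[R_0,(1+14/L)R_0]$. Comparing the lengths of the two intervals proves the claim. ∎

The next proposition produces many active constraints by a small perturbation. Its second half is a leave-out argument of the kind used in randomized linear programming [3].

**Proposition 2.7.** Let $z\in\mathbb R^n$, $\ell_j>0$ and $\mu_j=L(\ell_j-|z_j|)$. Let $V\subset\{j:\mu_j\le-1\}$, and suppose that
$$\sum_j(\mu_j)_-^2+\sum_je^{-6(\mu_j)_+}\le Ds. \tag{2.4}$$
Let $B$ be an $m_2\times n$ standard Weibull matrix with $s\le c_Dm_2$. With probability at least $1-e^{-cm_2}-2^{-|V|}$, there is a vector $q$ such that
$$\|q\|_2\le R:=\frac{C_D}L\sqrt{\frac s{m_2}},\qquad|z_j+\langle B_j,q\rangle|\le\ell_j\quad\text{for all }j,$$
with equality in at least half of the constraints indexed by $V$.

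**Proof.** By separation, a feasible $q$ with $\|q\|_2\le R$ exists if
$$\langle z,h\rangle-\sum_j\ell_j|h_j|\le R\|Bh\|_2\qquad\text{for all unit vectors }h .$$
The left side is at most $-L^{-1}\sum_j\mu_j|h_j|\le\sqrt{Ds}/L$. It can be positive only on
$$H=\Big\{h\in S^{n-1}:\sum_j(\mu_j)_+|h_j|\le\sqrt{Ds}\Big\}.$$

Let $X=m_2^{-1/2}B^T\mathbf 1$. Lemma 2.1 gives $\mathbb E(|X_j|-t)_+^2\le Ce^{-c't}$ for $t\ge0$. With $t_j=6(\mu_j)_+/c'$,
$$\langle X,h\rangle\le\sum_jt_j|h_j|+\Big(\sum_j(|X_j|-t_j)_+^2\Big)^{1/2}.$$
So (2.4) gives $\operatorname{wd}(H)\le C\sqrt{Ds}$. By Lemma 2.3, $\|Bh\|_2\ge\sigma\sqrt{m_2}/2$ on $H$ with probability at least $1-e^{-cm_2}$. This proves feasibility. Let $q$ be the feasible point of least norm.

For $V'\subset V$, let $q^{V'}$ be the point of least norm satisfying the constraints outside $V'$, if one exists. It is independent of $(B_j)_{j\in V'}$. If all constraints in $V'$ are inactive at $q$, then $q=q^{V'}$ by convexity. In that case $\|q^{V'}\|_2\le R$, and $|\langle B_j,q^{V'}\rangle|\ge1/L$ for every $j\in V'$.

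By Chebyshev's inequality and independence, this has probability at most $(\sigma RL)^{2|V'|}$. Choose $c_D$ so that $\sigma RL\le1/4$. The sum over all $V'$ with $|V'|\ge|V|/2$ is then at most $2^{-|V|}$. ∎

**Choice of the signal support.** Both lower bounds use columns with a large first entry, as does the lower bound for isometry constants in [1]. Fix $0<b<1$ and a set $I_1\subset\{2,\dots,m\}$ of $m_1\ge m/2$ rows. Let $S$ consist of the first $k$ indices $j$ with
$$bL^{1/r}\le W_{1j}\le bL^{1/r}+1 .$$
The expected number of such indices is at least $cke^{(1-b^r)L}$, so w.h.p. there are $k$ of them. Otherwise take $S=\{1,\dots,k\}$.

Let $G=W_{I_1,S}$ and $u=G\mathbf 1$, regarded as a vector in $\mathbb R^m$. Let $W'$ be $W$ with the block $G$ replaced by an independent copy. Since $S$ depends only on the first row, $G$ and $W'$ are independent standard Weibull matrices. As $\mathbb Eu_i^4\le Ck^2$, w.h.p.
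$$\|u\|_2^2=(1+o(1))\sigma^2km_1,\qquad\|u\|_\infty=o(\|u\|_2). \tag{2.5}$$

**Proof of Theorem 1.1(i).** Choose $\eta>0$ with $(1-\eta)^{-1}(1+\delta)^{-1/2}\le1-2\eta$. Let $d$ be a large constant, let $K\ge\max(3,4d/\eta)$ be a large integer, and put $s=Kk$. Since $m/(kL)\to\infty$, Proposition 2.4 applies. If $I$ indexes the $d$ largest entries of $p$, it gives
$$\|p_I\|_2\le(1-2\eta)L^{-1/r},\qquad\|p\|_2\le C\sqrt{k/m}\le CL^{-1/r}.$$
Every $j\in\operatorname{supp}x^*$ satisfies $|\langle W_j,p_I\rangle|\ge1-\eta$ or $|\langle W_j,p_{I^c}\rangle|\ge\eta$.

In the first case $\|W_{I,j}\|_r^r\ge\|W_{I,j}\|_2^r\ge(1+\eta)L$. For fixed $I$ and $j$, the variable $\|W_{I,j}\|_r^r$ is a sum of $d$ standard exponentials, so this has probability at most $e^{-(1+\eta/2)L}$. Note that $\ln m\le\ln n\le kL$. Hence the probability that some $I$ has $s$ such columns is at most
$$m^de^{sL}e^{-(1+\eta/2)sL}\le e^{-dkL}.$$

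For the second case, use (2.1) and Lemma 2.2. The bound in that lemma becomes $C(K^{-1/2}+L^{1/2-1/r}+d^{1/2-1/r})$. This is less than $\eta$ when $d$ and $K$ are large. Therefore $N<2Kk$ w.h.p. ∎

**Proof of Theorem 1.1(ii).** Write $m=\gamma kL^{2/r}/\sigma^2$. Then
$$\gamma\le\gamma_0:=(1-\delta)\frac{\lambda^2}4\cdot\frac{1+\theta}{1-\theta}.$$
Choose $0<b<\lambda/2$ with $\gamma_0<b^2(1+\theta)/(1-\theta)$, so that
$$\theta_0:=\Big(\frac{\gamma_0-b^2}{\gamma_0+b^2}\Big)_+<\theta .$$
Choose $\lambda_1>2b$, with $1<\lambda_1<\lambda$ if $\alpha<\infty$ and $\lambda_1=1$ if $\alpha=\infty$. Put $g=\min(b,\gamma/b)$, and note that $g\le\sqrt\gamma$.

Split the rows $2,\dots,m$ into $I_1$ and $I_2$, where $|I_2|=m_2=\lfloor\beta m\rfloor$. Put $s=c_1m$. The small constants $\beta$ and $c_1$ are fixed below. Choose $S$ as above.

*Step 1: a first dual vector.* Let $q_0=gu/(\sigma^2m_1)$. By (2.5), $\|q_0\|_2\le2L^{-1/r}$ and $\|q_0\|_\infty=o(L^{-1/r})$. So (2.2) holds by interpolation.

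Given $G$, choose $w$ with $nF(1)=s$. By (2.3) and $\ln(n/s)=(1+o(1))L$, such a $w$ exists and equals $(1+o(1))L^{-1/r}$. Put
$$p_0=we_1+q_0,\qquad z=W^Tp_0,\qquad\ell_j=\begin{cases}\lambda_1,&j\in S,\\1,&j\notin S.\end{cases}$$

We verify (2.4). For $j\notin S$ we have $z_j=\langle W'_j,p_0\rangle$. Given $G$, the $n$ variables $\langle W_j',p_0\rangle$ are independent copies of $Z$. Also $s/k\to\infty$. Lemma 2.5 and Chebyshev's inequality show that, w.h.p., the indices outside $S$ contribute at most $Cs$ to (2.4). They also show that w.h.p.
$$V=\{j\notin S:|z_j|\ge1+1/L\}\quad\text{satisfies}\quad|V|\ge s/400 .$$

For $j\in S$ we have $0\le wW_{1j}+g\le\lambda_1$, so $(\mu_j)_-\le L|\langle G_j,q_0\rangle-g|$. The variable $\langle G_j,u\rangle$ has mean $\sigma^2m_1$ and variance at most $Cm_1k$. Since $g\le\gamma/b$,
$$\mathbb E\,L^2\sum_{j\in S}\big(\langle G_j,q_0\rangle-g\big)^2\le\frac{CL^2g^2k^2}m\le CmL^{2-4/r}=o(m).$$
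The second sum in (2.4) receives at most $k$ from $S$. Thus (2.4) holds w.h.p., with $D$ independent of $\beta$ and $c_1$.

*Step 2: many active constraints.* The block $B=W_{I_2,\cdot}$ is independent of $z$ and $V$. If $c_1/\beta$ is small, Proposition 2.7 gives w.h.p. a vector $q$, supported on $I_2$, with $L^{1/r}\|q\|_2\le C\sqrt{c_1/\beta}$. The vector $p=p_0+q$ satisfies $|\langle W_j,p\rangle|\le\ell_j$ for all $j$. Equality holds on a set $T\subset S^c$ with $|T|\ge s/800$.

*Step 3: the angle.* Let $v=W\mathbf 1_S$ and $\hat u=u/\|u\|_2$. W.h.p., $\|v_{I_2}\|_2^2\le2\sigma^2km_2$. Together with (2.5), this gives
$$L^{1/r}p=e_1+\frac g{\sqrt\gamma}\hat u+\mathrm{err},\qquad\frac v{kL^{1/r}}=be_1+\sqrt\gamma\,\hat u+\mathrm{err}',$$
where both errors have norm at most $C(\sqrt\beta+\sqrt{c_1/\beta})+o(1)$.

The main terms have norm at least $b$. They are parallel if $\gamma\le b^2$. Otherwise they make an acute angle with sine $(\gamma-b^2)/(\gamma+b^2)\le\theta_0$. Fix $\beta$ small, and then $c_1$ small. There is then $\kappa>0$ with
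$$\|p-\kappa v\|_2<\theta\|p\|_2. \tag{2.6}$$

*Step 4: the data.* Let $\eta>0$. If $\alpha<\infty$, put $p_\eta=(1+\eta)p$ and $x^*=\alpha\operatorname{sh}(W^Tp_\eta)$, and fix $\tau>0$ with $\alpha(\lambda_1-1)+\tau\kappa<a\alpha$. If $\alpha=\infty$, put $p_\eta=p$, $x^*=\eta\sum_{j\in T}\langle W_j,p\rangle e_j$ and $\tau=1$.

In both cases $W^Tp_\eta\in\partial J(x^*)$ and $T\subset\operatorname{supp}x^*$. Moreover $x^*_{S^c}\to0$ as $\eta\to0$. Define
$$x^0=x_S^*+\tau\kappa\mathbf 1_S,\qquad y=Wx^*+\tau p_\eta,\qquad\varepsilon=\tau\|p_\eta\|_2 .$$
Every feasible $x$ satisfies
$$J(x)-J(x^*)\ge\langle p_\eta,\tau p_\eta-(y-Wx)\rangle\ge0,$$
so $x^*$ solves (1.1). The noise is $\zeta=\tau(p_\eta-\kappa v)+Wx^*_{S^c}$. For small $\eta$, (2.6) gives $\|\zeta\|_2<\theta\varepsilon$, and $x^0$ obeys the required bound on its entries. Hence $N\ge c_1m/800$. ∎

**Proof of Theorem 1.2.** If $C_0$ is large, Proposition 2.4 gives $\|p\|_2\le\rho:=c_0/\sqrt L$. In addition,
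$$\sum_j(|\langle W_j,p\rangle|-1)_+\le2k. \tag{2.7}$$
Indeed, for $\alpha<\infty$ the sum equals $\|x^*\|_1/\alpha\le J(x^0)/\alpha$, and for $\alpha=\infty$ it is zero. Put
$$K=\Big\lceil\frac{256\ln L}{\ln(M\ln L)}\Big\rceil,\qquad s=Km,\qquad\eta=\frac{8k}s,\qquad\Delta=\eta L=\frac8{KM}.$$
Then $K\ge4$. Since $t/\ln t\ge\sqrt t$ for $t>1$, we have $\Delta\le(M\ln L)^{-1/2}\to0$.

Take a $\nu$-net of the ball of radius $\rho$, where $\nu=\eta/(C_1L)$ and $C_1$ is large. It can be chosen inside the ball, with at most $L^{5m}$ points. By Lemma 2.2, w.h.p. every $q$ with $\|q\|_2\le\nu$ has $|\langle W_j,q\rangle|\le\eta$ for all but $m$ indices.

Suppose that $|\operatorname{supp}x^*|\ge s$. By (2.7), at most $s/4$ terms of the sum exceed $\eta$, and at most $2kL\le m$ terms reach $1/L$. Hence some net point $p'$ satisfies both
$$\#\{j:1-\eta\le|\langle W_j,p'\rangle|\le1+2\eta\}\ge s/2, \tag{2.8}$$
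$$\#\{j:|\langle W_j,p'\rangle|\ge1+2/L\}\le s. \tag{2.9}$$

Fix $p'$. The two counts are binomial; let $\pi_1$ and $\pi_2$ be their means. If $\pi_2\ge s/\sqrt\Delta$, then (2.9) has probability at most $e^{-s/(8\sqrt\Delta)}\le\Delta^{s/16}$. Otherwise Lemma 2.6 gives
$$\pi_1\le C\sqrt\Delta\,s+2ke^{-L}\le C'\sqrt\Delta\,s .$$
Then (2.8) has probability at most $(2e\pi_1/s)^{s/2}\le\Delta^{s/16}$.

Finally, $\Delta^{s/16}\le L^{-8m}$ by the choice of $K$. A union bound over the net gives $N<Km$ w.h.p. ∎

**Proof of Theorem 1.3.** By scaling, let $\alpha=1$. Choose $S$ as above with $b=1/10$ and $I_1=\{2,\dots,m\}$. Put
$$x^0=a\mathbf 1_S,\qquad y=Wx^0,\qquad\tau=akL^{2/r}/20 .$$
Let $x^*$ minimize $J(x)+\|y-Wx\|_2^2/(2\tau)$. Then $x^*=\operatorname{sh}(W^Tp^*)$, where $p^*=(y-Wx^*)/\tau$. If $x^*\ne0$, it solves (1.1) with $\varepsilon=\tau\|p^*\|_2>0$. We show that $x^*$ is close to a vector with many entries of modulus at least $1/L$.

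*Step 1: the averaged equation.* Let $\hat y=a(kbL^{1/r}e_1+u)$, so that $\|y-\hat y\|_2\le k$ w.h.p. Let $\chi(t)$ be the indicator of $|t|\ge L^{1/r}/4$, and define
$$\Phi(p)=n\,\mathbb E\big[\omega\operatorname{sh}(\langle\omega,p\rangle)\chi(\omega_1)\big].$$
This is the gradient of a convex function. So $\Phi(p)+\tau p=\hat y$ has a unique solution $p=we_1+q_0$ with $q_0\perp e_1$, and it depends only on $u$.

By the symmetry of $\omega_i$ and the monotonicity of $\operatorname{sh}$, we have $p_i\Phi_i(p)\ge0$, and $\Phi_i(p)=0$ if $p_i=0$. Therefore $0<w\le2L^{-1/r}$ and $|(q_0)_i|\le|u_i|/\tau$. We condition on $G$ satisfying (2.5). Then $\|q_0\|_2\le C\sqrt{km}/\tau=o(L^{-1/r})$, so (2.2) holds.

With $t=wL^{1/r}$, the first coordinate of the equation reads
$$\Phi_1(p)=\frac{akL^{1/r}}{20}(2-t),\qquad w\Phi_1(p)=n\,\mathbb E\big[(Z-\xi)\operatorname{sh}(Z)\chi(\omega_1)\big]. \tag{2.10}$$
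On $E\cap\{|Z|>1\}$ we have $\chi(\omega_1)=1$. The event $E^c$ contributes $O(ke^{-L})$ to the second expression.

We claim that $t\to1$. Fix a small $\eta>0$. If $t\le1-\eta$, then (2.3) and Hölder's inequality give $\Phi_1(p)=o(k)$. If $t\ge1+\eta$, then $nF(1+\eta/4)\ge ke^{c_\eta L}$, so $w\Phi_1(p)/k\to\infty$. Both conclusions contradict the first identity in (2.10).

It follows that $w\Phi_1(p)=(1+o(1))ak/20$. By Lemma 2.5 and the second identity in (2.10), this quantity lies between $cs/L-o(k)$ and $Cs/L+o(k)$, where $s=nF(1)$. Hence $s\asymp kL$.

*Step 2: a comparison vector.* Put $z_j=\operatorname{sh}(\langle W_j',p\rangle)\chi(W_{1j})$. Then $z_S=0$, so $Wz=W'z$. By Lemma 2.5, w.h.p. at least $ckL$ entries of $z$ have modulus at least $1/L$. The same lemma gives $n\,\mathbb E\operatorname{sh}(Z)^2\le Ck/L$.

Given $G$, the vector $W'z$ is a sum of $n$ independent vectors and has mean $\Phi(p)$. By Lemma 2.1, $\|\omega\|_2^2\le C(m+L^{2/r})$ outside an event of probability $e^{-4L}$. Using Hölder's inequality on that event,
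$$\mathbb E\|W'z-\Phi(p)\|_2^2\le n\,\mathbb E\big[\|\omega\|_2^2\operatorname{sh}(Z)^2\big]\le C(m+L^{2/r})\frac kL=o\Big(\frac{\tau k}L\Big).$$
The last step uses $m=o(kL^{2/r})$ and $k\to\infty$. Also $k^2=o(\tau k/L)$. So $f=y-Wz-\tau p$ satisfies $\|f\|_2^2=o(\tau k/L)$ w.h.p.

Next, $z=\operatorname{sh}(W^Tp+\varrho)$, where $\varrho_j=-(1-\chi(W_{1j}))\operatorname{sh}(\langle W_j,p\rangle)$. For $j\notin S$, a nonzero $\varrho_j$ requires $|\langle W'_j,q_0\rangle|>1/2$. These indices therefore contribute at most $Cne^{-2L}=o(k/L)$ to $\mathbb E\|\varrho\|_2^2$.

For $j\in S$ we have $wW_{1j}\le1/4$ and $|\langle u,q_0\rangle|/k\le Cm/\tau=o(1)$. Thus $|\varrho_j|\le|\langle G_j-u/k,q_0\rangle|$. Given $u$, the rows of $G$ are independent and $\mathbb E[G_{ij}\mid u]=u_i/k$. Taking the expectation over $G$,
$$\mathbb E\sum_{j\in S}\langle G_j-u/k,q_0\rangle^2\le\tau^{-2}\sum_i\mathbb E\Big[u_i^2\sum_{j\in S}G_{ij}^2\Big]\le\frac{Cmk^2}{\tau^2}=o(k/L).$$
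Hence $\|\varrho\|_2^2=o(k/L)$ w.h.p.

*Step 3: comparison.* Put $h=x^*-z$, so that $\tau(p^*-p)=f-Wh$. Since $\operatorname{sh}$ is nondecreasing and 1-Lipschitz,
$$\|h\|_2^2\le\langle h,W^T(p^*-p)-\varrho\rangle\le\frac{\|f\|_2^2}{4\tau}+\|h\|_2\|\varrho\|_2 .$$
Therefore $\|h\|_2^2=o(k/L)$ w.h.p. So $x^*$ vanishes on only $o(kL)$ of the indices where $|z_j|\ge1/L$, and the theorem follows. ∎
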